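# A kernel estimator of the multidimensional poverty index that almost surely beats the empirical one, for smooth positive densities and aversions below 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciss, Dia and Diakhaby (2014) studied the uniform almost sure consistency of a kernel estimator of the bidimensional Foster–Greer–Thorbecke index, and argued that it improves on the empirical estimator. We prove an almost sure form of such an improvement, in any dimension, for a bias-corrected kernel estimator built on the logarithmic scale. Suppose that the log-indicators have a positive $\beta$-Hölder density obeying two tail bounds, and that all aversion parameters equal $\alpha<3/2$. Then, almost surely for all large $n$, the maximal error over all poverty lines is strictly smaller than that of the empirical estimator. For any $\varepsilon>0$, the margin can be made at least $n^{-(\beta+\alpha+1)/(2\beta+1)-\varepsilon}$. Two minimax converses hold over large enough classes of such densities. If $\beta\ge\alpha+1/2$, no estimator achieves a better exponent. If $\alpha>3/2$, no estimator beats the empirical one with limiting probability above $1/2$. Unequal aversions below $3/2$ are also covered by the positive result when $\beta$ is large enough.

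**Résumé.** Pour des densités höldériennes strictement positives, sous des conditions de queue, et pour une aversion commune $\alpha<3/2$, nous construisons un estimateur à noyau de l'indice FGT multidimensionnel dont l'erreur uniforme est, presque sûrement à partir d'un certain rang, strictement inférieure à celle de l'estimateur empirique. Au sens minimax, l'exposant de l'écart est optimal si $\beta\ge\alpha+1/2$, et une telle domination est impossible si $\alpha>3/2$.

**Key words:** Multidimensional FGT index; Parzen–Rosenblatt kernel; Uniform almost sure convergence; Second-order optimality; Pitman closeness.

**AMS 2010 Mathematics Subject Classification:** 62G05; 62G20; 60F15; 91B82.

## 1. Introduction

The index of Foster *et al.* (1984) was extended to several indicators of well-being by Duclos *et al.* (2006), in order to make poverty comparisons that hold for all poverty lines at once. For this purpose, the natural measure of an estimator's error is its maximum over the poverty lines.

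In dimension two, Ciss *et al.* (2014) estimated the index by a Riemann sum of a kernel density estimator. Their main theorem states uniform almost sure consistency on bounded rectangles, and their Corollary 2 gives the rate $(n^{-1}\log\log n)^{1/4}$. Their work extends Dia (2008). It was followed by papers on asymptotic normality (Ciss and Diakhaby, 2018), adaptive kernels (Baradine *et al.*, 2018) and bias reduction (Ciss *et al.*, 2019). The motive for smoothing is to do better than the empirical estimator. Consistency does not settle this, and the first-order variance reduction announced by Ciss *et al.* (2014) does not hold in general (see Section 5).

More is known for the distribution function, which is the case of zero aversion.

- In the uniform norm, the empirical estimator is asymptotically minimax (Dvoretzky *et al.*, 1956). Kernel estimators match it to first order (Winter, 1979; Giné and Nickl, 2009), but these results do not say which error is smaller.
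- In quadratic risk, smoothing brings a second-order gain on average (Reiss, 1981; Falk, 1983). Golubev and Levit (1996) found its optimal size.
- The closest comparison for individual samples is the lemma of Marshall (1970). If a univariate distribution function is concave, taking the least concave majorant never increases the uniform error.

We obtain a strict almost sure comparison with no shape constraint. To our knowledge, it is new even for a univariate distribution function.

Let $X\in(0,\infty)^d$ be the vector of indicators, $z$ the vector of poverty lines, and $\alpha_1,\dots,\alpha_d\ge0$ the aversions. Put $Y=\log X$ and $t=\log z$ coordinatewise, and let $f$ be the density of $Y$. Define
$$\psi_a(u)=(1-e^{-u})^a\,\mathbf 1_{\{u>0\}},\qquad \Psi(u)=\prod_{j=1}^d\psi_{\alpha_j}(u_j).$$
The index, and its empirical estimator from an i.i.d. sample $Y_1,\dots,Y_n$, are
$$P(t)=\mathbb E\prod_{j=1}^d\Big(1-\frac{X_j}{z_j}\Big)_+^{\alpha_j}=\mathbb E\,\Psi(t-Y),\qquad \widehat P_n(t)=\frac1n\sum_{i=1}^n\Psi(t-Y_i).\tag{1}$$

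Let $K_h$ be the $N(0,h^2)$ density and $\delta$ the unit mass at $0$. For bandwidths $h_j,g_j\in(0,1]$ and an integer $m\ge1$, set
$$W_j=\delta-(\delta-K_{h_j})*(\delta-K_{g_j})^{*m},\qquad \mathbb W=W_1\otimes\dots\otimes W_d.\tag{2}$$
Each $W_j$ is a linear combination of Gaussian densities with integral one. Our estimator is the index of the corresponding Parzen–Rosenblatt density:
$$\widetilde P_n(t)=\int\Psi(t-y)\,\frac1n\sum_{i=1}^n\mathbb W(y-Y_i)\,dy=(\mathbb W*\widehat P_n)(t).\tag{3}$$
Write $\|\cdot\|$ for the supremum norm, which for the index is taken over all $t\in\mathbb R^d$. The *gain* of an estimator $T_n$ is
$$G_n(T_n)=\|\widehat P_n-P\|-\|T_n-P\|.$$

Under the hypotheses of Section 2, we show that $G_n(\widetilde P_n)$ is almost surely eventually positive, and we find its exact exponent. Our conditions on the density are stronger than those of Ciss *et al.* (2014), but their consistency conclusions hold for (3) with any density (Remark 1).

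The mechanism is that averaging lowers the maximum of a rough path. A similar effect is known for discretized Brownian motion (Asmussen *et al.*, 1995), and Lemma 3 is in the spirit of the modulus of non-differentiability of Csörgő and Révész (1979). The kernel (2) is a two-bandwidth form of twicing (Stuetzle and Mittal, 1979). The converses use the closeness criterion of Pitman (1937), together with the idea that the centre of a symmetric posterior cannot be beaten in that sense (see Ghosh and Sen, 1991).

Section 2 states the results and Section 3 applies them to the usual indices. Section 4 contains the proofs. The appendix, Section 5, explains the choice of (3).

## 2. Convergence of the estimator

Fix $\beta>0$ and $A\ge1$. The Hölder norm $\|\cdot\|_{C^\beta}$ bounds the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Let $|y|=\max_j|y_j|$. The class $\mathcal F(\beta,A)$ consists of the densities that satisfy, for every $y\in\mathbb R^d$:

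**C₁:** $\|f\|_{C^\beta(y+[-1,1]^d)}\le Ae^{-|y|/A}$.

**C₂:** $f(y)\ge\exp\{-A(1+|y|)^A\}$.

Put $r_j=\alpha_j+\frac12$, $r_-=\min_jr_j$ and $r_+=\max_jr_j$. The hypotheses on the parameters are the following.

**(H₁)** $\max_j\alpha_j<3/2$, and $m\ge2+\beta/2$ is fixed.

**(H₂)** $\gamma$ is a number with $r_+/(2\beta+1)<\gamma<r_-$.

**(H₃)** $h_j=n^{-\gamma/r_j}$ and $g_j=n^{-\nu_j}$, where $\dfrac{\gamma+1/2}{\beta+\alpha_j+1}<\nu_j<\dfrac{\gamma}{r_j}$.

For equal aversions, H₂ can be met for every $\beta>0$. For arbitrary aversions below $3/2$, it can be met whenever $\beta\ge3/2$. Under H₂ the intervals in H₃ are non-empty.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$, uniformly over the densities considered. We write $V_n\prec v_n$ if, for every $\varepsilon>0$, $|V_n|\le n^\varepsilon v_n$ w.o.p. Finally, let
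$$Z_n=\widehat P_n-P,\qquad \mathbb K=K_{h_1}\otimes\dots\otimes K_{h_d}.$$

### 2.1. The uniform almost sure comparison and the bias

**Theorem 1.** *Assume H₁–H₃. For every $\varepsilon>0$, with overwhelming probability uniformly over $f\in\mathcal F(\beta,A)$,*
$$n^{-1/2-\gamma-\varepsilon}\le\|\widehat P_n-P\|-\|\widetilde P_n-P\|\le n^{-1/2-\gamma+\varepsilon}.\tag{4}$$
*Hence, for each such $f$, $G_n(\widetilde P_n)=n^{-1/2-\gamma+o(1)}$ almost surely, and*
$$\mathbb P\big(\|\widetilde P_n-P\|<\|\widehat P_n-P\|\text{ for all large }n\big)=1.$$

**Theorem 2.** *Assume H₁–H₃ and C₁, and replace C₂ by the condition that $f>0$ everywhere. Then, for every $\varepsilon>0$, the probability of (4) tends to one.*

The proofs rest on three lemmas.

**Lemma 1.** *Under H₁ and C₁, $\|\mathbb E\widetilde P_n-P\|\le C\sum_jg_j^{\beta+\alpha_j+1}$.*

**Lemma 2.** *Under H₁–H₃ and C₁, there is $c>0$ such that*
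$$\|Z_n-\mathbb K*Z_n\|\prec n^{-1/2-\gamma},\qquad \|\widetilde P_n-P-\mathbb K*Z_n\|\prec n^{-1/2-\gamma-c}.$$

**Lemma 3.** *Let $R\ge1$ and suppose that $f\ge\mu>0$ on $[-R-2,R+2]^d$. Let $N\ge32$ be an integer, and let $0<w\le1/(2N)$ satisfy $n\mu w\ge N$. Fix $j$ and a point $s$ with $|s_j|\le R+1$ and $s_k\ge-R$ for $k\ne j$. With probability at least $1-(N+1)e^{-N/8}$, for both signs,*
$$\frac1{2N}\sum_{i=0}^{2N-1}\big(\|Z_n\|\pm Z_n(s+iwe_j)\big)\ge c\sqrt{\mu/n}\;w^{r_j}.\tag{5}$$
*Here $e_j$ is the $j$-th unit vector, and $c>0$ depends only on $d$ and the aversions.*

**Corollary 1.** *Under the assumptions of Theorem 1, almost surely,*
$$\limsup_n\sqrt{\frac{2n}{\log\log n}}\;\|\widetilde P_n-P\|\le1.$$

**Remark 1.** Consistency needs none of these hypotheses, by the following standard argument. Since $\Psi$ is a mixture of indicators of orthants, $\|Z_n\|\le\|F_n-F\|$, where $F$ is the distribution function of $Y$ and $F_n$ its empirical version. For any density, $P$ is uniformly continuous, and
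$$\|\widetilde P_n-P\|\le C\|F_n-F\|+\|\mathbb W*P-P\|.$$
For fixed $m$, the right side tends to zero, almost surely and in mean square, as soon as the bandwidths tend to zero.

### 2.2. The uniform mean square comparison

**Theorem 3.** *Under H₁–H₃, uniformly over $f\in\mathcal F(\beta,A)$,*
$$\mathbb E\|\widetilde P_n-P\|^2=\mathbb E\|\widehat P_n-P\|^2-n^{-1-\gamma+o(1)}.$$

### 2.3. Optimality of the margin and of the threshold

An *estimator* is here any jointly Borel function of the sample and of $t$. It may depend on $\beta$ and $A$. The constant $A_0=A_0(\beta,d)$ is defined in Section 4.5.

**Theorem 4.** *Let $\beta\ge r_-$, $A\ge A_0$ and $0<\gamma<r_-/(2\beta+1)$. For every sequence of estimators $T_n$,*
$$\limsup_n\ \inf_{f\in\mathcal F(\beta,A)}\mathbb P_f\big(G_n(T_n)\ge n^{-1/2-\gamma}\big)\le\frac12.$$

**Theorem 5.** *Let $\min_j\alpha_j>3/2$, $\beta>0$ and $A\ge A_0$. For every sequence of estimators $T_n$,*
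$$\limsup_n\ \inf_{f\in\mathcal F(\beta,A)}\mathbb P_f\big(G_n(T_n)>0\big)\le\frac12.$$

**Remark 2.** For a common aversion $\alpha<3/2$ and $\beta\ge\alpha+\frac12$, Theorems 1 and 4 identify the critical exponent of the gain:
$$\frac12+\frac{\alpha+1/2}{2\beta+1}=\frac{\beta+\alpha+1}{2\beta+1}.$$
It does not depend on $d$. We do not determine the critical exponent for unequal aversions or for $\beta<\alpha+\frac12$. We also do not decide whether domination is possible when $\min_j\alpha_j\le3/2\le\max_j\alpha_j$.

## 3. Examples

Non-degenerate multivariate lognormal laws and their finite mixtures satisfy C₁ and C₂ for every $\beta$, with a suitable $A$. So do products of Dagum or Singh–Maddala laws. Products of gamma or Weibull laws fall under Theorem 2.

Table 1 treats the three indices simulated by Ciss *et al.* (2014), with $d=2$, $\beta=2$, $m=3$, $h_j=n^{-1/4}$ and $g_j=n^{-2/9}$. Its entries follow from the theorems. No simulation is involved.

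| $(\alpha_1,\alpha_2)$ | Index | Almost sure gain of $\widetilde P_n$ | Gain that no estimator can guarantee over the class |
|---|---|---|---|
| $(0,0)$ | poverty rate | $n^{-5/8+o(1)}$ | $n^{-3/5+\varepsilon}$ |
| $(1,1)$ | depth | $n^{-7/8+o(1)}$ | $n^{-4/5+\varepsilon}$ |
| $(2,2)$ | severity | no claim | any positive gain |

Table 1. Gains over the empirical estimator in the uniform norm.

In the first two rows, other bandwidths bring the exponents arbitrarily close to $3/5$ and $4/5$.

## 4. Proofs of the results

The constants $c,C>0$ do not depend on $n$. We write $*_j$ for convolution in the $j$-th variable. If the signed measures $\lambda_j,\lambda_j'$ have bounded total variations, telescoping gives
$$\|(\otimes_j\lambda_j-\otimes_j\lambda_j')*V\|\le C\sum_j\|(\lambda_j-\lambda_j')*_jV\|.\tag{6}$$

We use one standard maximal inequality. Let $\mathcal G$ be a pointwise measurable class of functions bounded by $L$, with variances at most $\sigma^2$. Suppose that, for a fixed $v$, its $L^2(Q)$ covering numbers at radius $\epsilon L$ are at most $(n^v/\epsilon)^v$, for all probability measures $Q$ and all $0<\epsilon<1$. Then, w.o.p.,
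$$\sup_{\varphi\in\mathcal G}\Big|\frac1n\sum_i\varphi(Y_i)-\mathbb E\varphi(Y)\Big|\le(\log n)^2\Big(\frac\sigma{\sqrt n}+\frac Ln\Big).\tag{7}$$
This is the inequality of Talagrand (1996) combined with Proposition 2.1 of Giné and Guillou (2001).

Translates of a function of bounded variation have polynomial covering numbers (Nolan and Pollard, 1987, Lemma 22). So do families that are Lipschitz in a bounded finite-dimensional parameter, and the property is stable under finite sums and products. This covers every class used below.

**Lemma 4.** *Let $0\le a<3/2$ and $0<g\le1$. For $p\in\{2,\infty\}$,*
$$\|(\delta-K_g)*\psi_a\|_p+g^2\|K_g''*\psi_a\|_p\le Cg^{a+1/p}.$$
*Moreover, $\|(\delta-K_g)^{*2}*\psi_a\|_1\le Cg^{a+1}$.*

**Proof.** We have $|\psi_a^{(k)}(u)|\le C_ku^{a-k}$ for $u>0$ and $k\ge0$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $\psi_a=\psi^0+\psi^1$ with $\psi^0=\psi_a\,\chi(\cdot/g)$. Then $|(\psi^1)^{(k)}(u)|\le Cu^{a-k}\mathbf 1_{\{u\ge g\}}$, and so
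$$\|\psi^0\|_p+g^k\|(\psi^1)^{(k)}\|_p\le Cg^{a+1/p}\qquad\text{whenever }k>a+1/p.\tag{8}$$
Taylor's formula gives
$$\|(\delta-K_g)*\varphi\|_p\le\tfrac12g^2\|\varphi''\|_p.\tag{9}$$
Apply Young's inequality to the terms containing $\psi^0$. For $\psi^1$, use (9) once or twice, and the identity $K_g''*\psi^1=K_g*(\psi^1)''$. The claims follow from (8) with $(k,p)=(2,2)$, $(2,\infty)$ and $(4,1)$. The first pair is where $a<3/2$ is needed. □

### 4.1. Proof of Lemma 1

By (2) and (6),
$$\|\mathbb W*P-P\|\le C\sum_j\|(\delta-K_{g_j})^{*m}*_jP\|.$$
Fix $j$ and the coordinates $t_k$, $k\ne j$. As a function of $t_j$, the index equals $\psi_{\alpha_j}*\varphi$, where
$$\varphi(y_j)=\int f(y)\prod_{k\ne j}\psi_{\alpha_k}(t_k-y_k)\,dy_k.$$
By C₁, $\|\varphi\|_{C^\beta(\mathbb R)}\le C$.

The measure $(\delta-K_g)^{*(m-2)}$ has Fourier transform $(1-e^{-g^2\xi^2/2})^{m-2}$, so it annihilates polynomials of degree less than $2(m-2)$. As $2(m-2)\ge\beta$, Taylor's formula gives $\|(\delta-K_g)^{*(m-2)}*\varphi\|_\infty\le Cg^\beta$. By Lemma 4,
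$$\|(\delta-K_g)^{*m}*\psi_{\alpha_j}*\varphi\|_\infty\le\|(\delta-K_g)^{*2}*\psi_{\alpha_j}\|_1\,Cg^\beta\le Cg^{\beta+\alpha_j+1}.\qquad\square$$

### 4.2. Proof of Lemma 2

Consider the functions $y\mapsto\varphi(t_j-y_j)\prod_{k\ne j}\psi_{\alpha_k}(t_k-y_k)$, where $\varphi$ is $(\delta-K_g)*\psi_{\alpha_j}$ or $g^2K_g''*\psi_{\alpha_j}$. In both cases the total variation of $\varphi$ is at most $C$. The marginal densities are bounded by C₁, so Lemma 4 allows $L=Cg^{\alpha_j}$ and $\sigma=Cg^{r_j}$ in (7). For $1/n\le g\le1$ we obtain
$$\|(\delta-K_g)*_jZ_n\|+g^2\|K_g''*_jZ_n\|\prec n^{-1/2}g^{r_j}.\tag{10}$$
Since $g_j\ge h_j\ge1/n$ and $h_j^{r_j}=n^{-\gamma}$, the first claim follows from (6) and (10).

Next,
$$W_j-K_{h_j}=(\delta-K_{h_j})*K_{g_j}*\sum_{l=0}^{m-1}(\delta-K_{g_j})^{*l}.$$
By (6), (9) and (10),
$$\|(\mathbb W-\mathbb K)*Z_n\|\le C\sum_jh_j^2\|K_{g_j}''*_jZ_n\|\prec n^{-1/2-\gamma}\sum_j(h_j/g_j)^{2-r_j}.$$
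The last sum is $O(n^{-c})$, because $r_j<2$ and $\nu_j<\gamma/r_j$. By Lemma 1 and the lower bound on $\nu_j$, the bias is $O(n^{-1/2-\gamma-c})$. The second claim follows, since $\widetilde P_n-P-\mathbb K*Z_n$ is the sum of $(\mathbb W-\mathbb K)*Z_n$ and the bias. □

### 4.3. Proof of Lemma 3

For $0\le i<N$, let
$$B_i=\{y:\ 0\le y_j-s_j-2iw\le w/2,\ \ y_k\in[-R-2,-R-1]\text{ for }k\ne j\}.$$
The $2N$ boxes $B_i$ and $B_i+we_j$ are disjoint, each has volume $w/2$, and $f\ge\mu$ on them.

We may therefore generate each observation as follows. With probability $\mu w$ it receives the label $i$. It is then a uniform point of $B_i$, shifted by $we_j$ or not according to an independent fair coin. Observations that receive no label are drawn from the remaining part of $f$.

Let $n_i$ be the number of observations with label $i$. By Chernoff's bound, all $n_i$ are at least $n\mu w/2\ge16$, except with probability at most $Ne^{-N/8}$. Assume this, and condition on everything except the coins. Put
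$$\Delta_i=Z_n(s+(2i+1)we_j)-Z_n(s+2iwe_j).$$
Observations with labels larger than $i$ do not affect $\Delta_i$, since $\psi_{\alpha_j}$ vanishes on $(-\infty,0]$. An observation with label $i$ contributes $0$ to $n\Delta_i$ if it is shifted. Otherwise it contributes at least
$$\ell:=\psi_{\alpha_j}(w/2)\prod_{k\ne j}\psi_{\alpha_k}(1)\ge cw^{\alpha_j}.$$

We now use the argument of Erdős (1945). Fix the coins with labels below $i$. The sets of unshifted observations for which $n\Delta_i$ lies in a given half-open interval of length $\ell$ form an antichain. By Sperner's theorem, this event has probability at most $2^{-n_i}\binom{n_i}{\lfloor n_i/2\rfloor}\le n_i^{-1/2}$. Hence, with conditional probability at least $1/2$,
$$|\Delta_i|\ge\frac{\ell}{n}\lfloor\sqrt{n_i}/4\rfloor\ge c\sqrt{\mu/n}\;w^{r_j}.$$
The number of such $i$ stochastically dominates a binomial $(N,\frac12)$ variable. It is thus at least $N/4$, except with probability at most $e^{-N/8}$.

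All terms in (5) are non-negative, and the terms of indices $2i$ and $2i+1$ add up to at least $|\Delta_i|$. This proves (5). □

### 4.4. Proofs of Theorems 1, 2 and 3 and of Corollary 1

Let $N=\lceil\log^2n\rceil$ and $R=(\log\log n)^2$. By C₂, the minimum $\mu$ of $f$ on $[-R-2,R+2]^d$ is at least $n^{-o(1)}$. Put
$$\Omega_R=\{t:\ -R\le\min_kt_k\le R\}.$$

*Step 1: points of $\Omega_R$.* Fix $t\in\Omega_R$ and choose $j$ with $|t_j|\le R$. Let $w=h_j/(2N)$, so that $n\mu w\ge n^{1-\gamma/r_j-o(1)}\ge N$. Lemma 3 applies at every point $s$ of the box $\Pi=t+\prod_k[0,h_k]$. By Fubini's theorem and Markov's inequality, w.o.p. (5) holds on at least half of $\Pi$.

We have $\mathbb K(t-s)\ge c/\mathrm{vol}(\Pi)$ on $t+\prod_k[0,2h_k]$, and this box contains $\Pi+iwe_j$ for $0\le i<2N$. Since $\|Z_n\|\pm Z_n\ge0$, it follows that w.o.p.
$$\begin{aligned}\|Z_n\|\pm(\mathbb K*Z_n)(t)&\ge\frac c{\mathrm{vol}(\Pi)}\int_\Pi\frac1{2N}\sum_{i<2N}\big(\|Z_n\|\pm Z_n(s+iwe_j)\big)\,ds\\&\ge c\sqrt\mu\,N^{-2}n^{-1/2-\gamma}.\end{aligned}\tag{11}$$

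To make this uniform in $t$, note that $\mathbb K*Z_n$ is Lipschitz with constant $Cn$. Also, w.o.p. $|Y_i|\le n$ for all $i$. On that event, replacing each coordinate $t_k>2n$ by $2n$ changes $(\mathbb K*Z_n)(t)$ by $O(e^{-cn})$. Take a union bound over an $n^{-4}$-net of $\Omega_R\cap[-R,2n]^d$. The discretization error $O(n^{-3})$ is negligible because $\gamma<2$. Thus, with a smaller $c$, the lower bound in (11) holds w.o.p. for all $t\in\Omega_R$ at once.

*Step 2: the other points.* Lemma 3, used with radius $1$, $s=0$ and $w=1/(2N)$, and inequality (7) give, w.o.p.,
$$cN^{-2}n^{-1/2}\le\|Z_n\|\le2Nn^{-1/2}.\tag{12}$$
If $t\notin\Omega_{R-1}$, then either some $t_k<1-R$ or all $t_k>R-1$. By C₁, $\mathbb E\Psi(t-Y)\le Ce^{-cR}$ in the first case, and $\mathbb E(1-\Psi(t-Y))\le Ce^{-cR}$ in the second. In both cases the variance is at most $Ce^{-cR}$, which is smaller than any power of $1/\log n$. By (7) and (12), w.o.p.,
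$$\sup_{t\notin\Omega_{R-1}}|Z_n(t)|\le\tfrac14\|Z_n\|.\tag{13}$$
For large $n$, $\mathbb K$ puts mass at most $1/4$ outside $[-1,1]^d$. So (13) implies that $|\mathbb K*Z_n|\le\frac12\|Z_n\|$ outside $\Omega_R$.

*Step 3: conclusion.* The two steps and (12) give, w.o.p.,
$$\|Z_n\|-\|\mathbb K*Z_n\|\ge n^{-1/2-\gamma-o(1)}.$$
By Lemma 2, the left side is $\prec n^{-1/2-\gamma}$, and its difference from $G_n(\widetilde P_n)$ is $\prec n^{-1/2-\gamma-c}$. This proves (4). The Borel–Cantelli lemma completes the proof of Theorem 1.

For Theorem 2, let $R\to\infty$ so slowly that $\mu\ge n^{-o(1)}$. Only (13) needs a new argument. The class $\{\Psi(t-\cdot)\}$ is Donsker, and the variances outside $\Omega_{R-1}$ tend to zero uniformly. By asymptotic equicontinuity, the left side of (13) is $o_{\mathbb P}(n^{-1/2})$. Since $\sqrt nZ_n(0)$ has a non-degenerate normal limit, the probability of (13) tends to one.

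For Theorem 3, write $G_n=G_n(\widetilde P_n)$. When $G_n\ge0$, the difference $\|Z_n\|^2-\|\widetilde P_n-P\|^2$ lies between $G_n\|Z_n\|$ and $2G_n\|Z_n\|$. Now use (4) and (12). The exceptional event is negligible because both errors are bounded by a constant.

Finally, almost surely, $\|\widetilde P_n-P\|<\|Z_n\|\le\|F_n-F\|$ for large $n$. Corollary 1 follows from the law of the iterated logarithm of Kiefer (1961): $\limsup_n\sqrt{2n/\log\log n}\,\|F_n-F\|=1$ almost surely for continuous $F$. □

### 4.5. A reference law for the converses

Let
$$F_0(y)=(1+e^{-y})^{-1/2}\quad(y\in\mathbb R),\qquad f_0(y)=\prod_jF_0'(y_j)\quad(y\in\mathbb R^d).$$
All derivatives of $F_0$ are $O(e^{-|y|/2})$, and $F_0'(y)\ge ce^{-|y|}$. Hence there is $A_0=A_0(\beta,d)$ such that $f_0(1+p)\in\mathcal F(\beta,A)$ whenever $A\ge A_0$, $\int pf_0=0$ and $\|p\|_{C^\beta(\mathbb R^d)}\le\frac12$.

Let $\mathbb B$ be the $f_0$-Brownian bridge, and put $B(t)=\mathbb B(\Psi(t-\cdot))$. The field $B$ is continuous on $[-\infty,\infty]^d$, because the class is Donsker and $t\mapsto\Psi(t-\cdot)$ extends continuously to this set in $L^2(f_0)$. If $f_n/f_0\to1$ uniformly, then under $f_n$ the process $\sqrt nZ_n$ converges weakly to $B$ in the supremum norm (van der Vaart and Wellner, 1996, Section 2.8.3).

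**Lemma 5.** *For any aversions and every $\eta>0$, there is a cube $D=(-R,R)^d$ such that, whenever $f_n/f_0\to1$ uniformly,*
$$\liminf_n\mathbb P_{f_n}\Big(\sup_{t\notin D}|Z_n(t)|<\|Z_n\|\Big)\ge1-\eta.$$

**Proof.** The event is open in the supremum norm. It is therefore enough to show that, almost surely, $|B|$ does not attain its maximum on the boundary of $[-\infty,\infty]^d$. The field vanishes when some $t_j=-\infty$, and at $(+\infty,\dots,+\infty)$. It remains to treat a face such as $t_1=+\infty$, for $d\ge2$.

Write $\psi_{\alpha_1}(s-Y_1)=\bar\psi(s)+\sigma(s)\chi_s$, where $Y_1$ denotes here the first coordinate and $\chi_s$ has mean $0$ and variance $1$. As $s\to\infty$,
$$1-\bar\psi(s)\le C\,\mathbb E\min(1,e^{Y_1-s})\le Cse^{-s},\qquad \sigma^2(s)\ge\bar\psi(s)^2\,\mathbb P(Y_1>s)\ge ce^{-s}.$$
Thus $\mathbb E|\chi_s|\le2(1-\bar\psi(s))/\sigma(s)\to0$. In particular, $\mathbb E\chi_s\chi_{s'}\to0$ as $s'\to\infty$ for fixed $s$.

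The coordinates are independent under $f_0$, so
$$B(s,t')=\bar\psi(s)B(\infty,t')+\sigma(s)\,\Xi(s,t'),$$
with $\Xi$ independent of $B(\infty,\cdot)$. Condition on $B(\infty,\cdot)$. Let $\tau'$ maximize its absolute value, which is almost surely non-zero there, and let $\varsigma$ be its sign at $\tau'$. Then $\Xi(\cdot,\tau')$ is a centred Gaussian process with constant positive variance and correlations $\mathbb E\chi_s\chi_{s'}$.

If the face carries the global maximum, then for all $s$
$$\varsigma\,\Xi(s,\tau')\le\frac{1-\bar\psi(s)}{\sigma(s)}\,|B(\infty,\tau')|,$$
and the right side tends to zero. Taking $k$ values of $s$ that are large and far apart bounds the conditional probability by a number arbitrarily close to $2^{-k}$. As $k$ is arbitrary, this probability is zero. □

### 4.6. Proof of Theorem 4

Fix $\eta>0$ and the cube $D$ of Lemma 5, and write $\|\cdot\|_D$ for the supremum over $D$. Put $r=r_-$ and $M=n^\nu$, where $\gamma/r<\nu<1/(2\beta+1)$. Set
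$$\xi=n^\varepsilon\sqrt{M/n},\qquad \zeta=n^\varepsilon M^r/\sqrt n\ \ge\ \xi.$$
Since $\beta\ge r$, we can fix $\varepsilon>0$ so small that $n\xi^2\zeta^2=n^{4\varepsilon-1}M^{2r+1}\to0$.

*Step 1: the model.* Transform the data into $U_i=(F_0(Y_{ij}))_{j\le d}\in[0,1]^d$. Let $(\phi_k)_{k\in\mathbb N^d}$ be the orthonormal tensor cosine basis of $L^2[0,1]^d$, and put $\langle k\rangle=\prod_j(1+k_j)$. All sums below are estimated with
$$\#\{k:\langle k\rangle\le x\}\le x(1+\log x)^{d-1}.$$
Let $\Lambda=\{k\ne0:\langle k\rangle\le M\}$ and $p_\theta=\sum_{k\in\Lambda}\theta_k\phi_k$. When $U_i$ has density $1+p_\theta$, the index is
$$P_\theta=c_0+\sum_{k\in\Lambda}\theta_kc_k,$$
where the $c_k(t)$ are the coefficients of $\Psi_t(u):=\Psi(t-F_0^{-1}(u))$. We use this formula to define $P_\theta$ for every $\theta$.

With $v_j=F_0(t_j)$, the $j$-th factor of $\Psi_t$ is
$$\Big(\frac{v_j^2-u_j^2}{v_j^2(1-u_j^2)}\Big)_+^{\alpha_j}.$$
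As an even function on $[-1,1]$, it vanishes near $\pm1$ and is smooth except for power singularities of order $\alpha_j$ at $\pm v_j$. Cut these off at distance $1/k_j$, as in (8), and integrate the rest by parts. Uniformly for $t\in D$, this gives
$$|c_k(t)|\le C\prod_j(1+k_j)^{-1-\alpha_j}\le C\langle k\rangle^{-r-1/2}.$$

*Step 2: the prior.* Under $\pi$, let the $\theta_k$, $k\in\Lambda$, be independent $N(0,\sigma_k^2)$ with $n\sigma_k^2=(M/\langle k\rangle)^{2r}$. Put $s_k=n\sigma_k^2/(1+n\sigma_k^2)$ for $k\in\Lambda$, and $s_k=0$ otherwise. Then $(1-s_k)\sigma_k^2\le1/n$ on $\Lambda$, and for $t\in D$
$$\sum_{k\ne0}(1-s_k)c_k(t)^2\le C\sum_k\min\{1,(\langle k\rangle/M)^{2r}\}\langle k\rangle^{-2r-1}\le M^{-2r}n^{o(1)}.\tag{14}$$
Let $b_\theta=-2\sum_\Lambda(1-s_k)\theta_k\phi_k$. Gaussian tail bounds on nets of polynomial size give
$$\|p_\theta\|\prec\frac{M^r}{\sqrt n},\quad\|b_\theta\|\prec\sqrt{\frac Mn},\quad\Big\|\sum_\Lambda(1-s_k)\theta_kc_k\Big\|_D\prec\frac{M^{-r}}{\sqrt n},\quad\|p_\theta\|_{C^\beta}\prec\frac{M^{\beta+1/2}}{\sqrt n}.$$
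For the last bound, the block $2^l\le\langle k\rangle<2^{l+1}$ of $p_\theta$ has supremum $\prec n^{-1/2}M^r2^{l(1/2-r)}$. By Bernstein's inequality for trigonometric polynomials, its $C^\beta$ norm is at most $C2^{l\beta}$ times its supremum.

Consequently the symmetric set $\Theta$ defined by
$$\|p_\theta\|\le\zeta,\quad\|b_\theta\|\le\xi,\quad\Big\|\sum_\Lambda(1-s_k)\theta_kc_k\Big\|_D\le\tfrac12n^{-1/2-\gamma},\quad\|p_\theta\|_{C^\beta}\le\frac1{\log n}$$
satisfies $\pi(\Theta)\to1$. For large $n$, the corresponding densities of $Y$ belong to $\mathcal F(\beta,A)$. Draw $\theta$ from $\pi(\cdot\mid\Theta)$, and then the sample $U$ from $1+p_\theta$. Probabilities now refer to this joint law.

*Step 3: reduction to a reflection.* Put
$$\bar\theta_k=\frac{s_k}n\sum_i\phi_k(U_i),\qquad\theta'=2\bar\theta-\theta.$$
Then $\widehat P_n(t)-P_{\bar\theta}(t)$ is the sample mean of
$$\omega_t=\Psi_t-c_0(t)-\sum_\Lambda s_kc_k(t)\phi_k.$$
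For $t\in D$, this function is bounded by $n^{o(1)}$. Given $\theta$, its mean is $\sum_\Lambda(1-s_k)\theta_kc_k(t)$, and its variance is at most $M^{-2r}n^{o(1)}$ by (14). The $c_k$ are uniformly Lipschitz, so (7) applies. Since $\gamma<r\nu<\frac12$, we get, w.o.p.,
$$\|\widehat P_n-P_{\bar\theta}\|_D<n^{-1/2-\gamma}.$$
By Lemma 5, outside an event of probability $\eta+o(1)$, the inequality $G_n(T_n)\ge n^{-1/2-\gamma}$ therefore implies
$$\mathcal E:\qquad\|T_n-P_\theta\|_D<\|P_{\bar\theta}-P_\theta\|_D=\tfrac12\|P_{\theta'}-P_\theta\|_D.$$
By the triangle inequality, $\mathcal E$ is disjoint from its image under the involution $(\theta,U)\mapsto(\theta',U)$. It remains to show that $\mathbb P(\mathcal E)\le\frac12+o(1)$.

*Step 4: the reflection nearly preserves the joint law.* Let
$$q(\theta,U)=\frac{\pi(\theta)}{\pi(\Theta)}\,\mathbf 1_{\{\|p_\theta\|\le1/2\}}\prod_i(1+p_\theta(U_i)).$$
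This is the joint density when $\theta\in\Theta$, and $\int q=1+o(1)$. Write $p=p_\theta$, $b=b_\theta$ and $\Delta=p_{\theta'}-p_\theta$. Then
$$\Delta(u)=b(u)+\frac1n\sum_i\kappa(u,U_i),\qquad\kappa(u,u')=2\sum_\Lambda s_k\phi_k(u)(\phi_k(u')-\theta_k).$$
Given $\theta$, the variable $\kappa(u,U_1)$ is centred, and its absolute value and its variance are both at most $C\,\#\Lambda\le Cn\xi^2$. By (7), the event $\mathcal A=\{\|\Delta\|\le2\xi\}$ holds w.o.p.

The function $\theta\mapsto\pi(\theta)\exp\{\sum_ip_\theta(U_i)-\frac n2\int p_\theta^2\}$ is Gaussian in shape and symmetric about $\bar\theta$. Hence, on $\mathcal A$,
$$\ell:=\log\frac{q(\theta',U)}{q(\theta,U)}=\sum_i\Big[\log\Big(1+\frac\Delta{1+p}\Big)-\Delta\Big](U_i)+n\int\Big(p\Delta+\frac{\Delta^2}2\Big).$$
So $\ell=\ell_3+O(n\xi^4)$ on $\mathcal A$, where
$$\ell_3=\sum_i\Big[-\frac{p\Delta}{1+p}-\frac{\Delta^2}{2(1+p)^2}+\frac{\Delta^3}{3(1+p)^3}\Big](U_i)+n\int\Big(p\Delta+\frac{\Delta^2}2\Big).$$

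Put $a(u)=\kappa(u,u)/n$ and $v(u)=\mathrm{Var}_\theta\,\kappa(u,U_1)/n$. Both are $O(\xi^2)$. Given $\theta$, the variable $\Delta(u)$ has mean $b(u)$ and variance $v(u)$. Given $\theta$ and $U_1=u$, the variable $\Delta(U_1)$ has mean $b(u)+a(u)$, variance $v(u)+O(\xi^4)$ and third central moment $O(\xi^4)$. Integrating against the density $1+p$ of $U_1$ gives
$$\begin{aligned}\frac{\mathbb E[\ell_3\mid\theta]}n&=\int\Big[-pa-\frac{(b+a)^2+v}{2(1+p)}+\frac{(b+a)^3+3(b+a)v}{3(1+p)^2}+\frac{b^2+v}2\Big]+O(\xi^4)\\&=\int\Big[-pa+\frac p2(b^2+v)-ba+\frac{b^3}3+bv\Big]+O(\xi^2\zeta^2).\end{aligned}$$
The functions $a$ and $v$ differ by $O(\xi^2\zeta)$ from their values at $\theta=0$, because $|\theta_k|\le\zeta$ and $|p|\le\zeta$. Replacing them by these values costs $O(\xi^2\zeta^2)$ and makes the last integral an odd function of $\theta$. The prior is symmetric, so $\mathbb E\ell_3=O(n\xi^2\zeta^2)\to0$. As $|\ell_3|$ is bounded by a power of $n$, we also have $\mathbb E[\ell\mathbf 1_{\mathcal A}]\to0$.

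The involution preserves Lebesgue measure, so $\mathbb E[e^\ell\mathbf 1_{\mathcal A}]\le\int q=1+o(1)$. Thus $\mathbb E[(e^\ell-1-\ell)\mathbf 1_{\mathcal A}]\to0$, and $\ell\mathbf 1_{\mathcal A}\to0$ in probability. Since $\mathcal E$ is disjoint from its image,
$$1+o(1)=\int q\ge\mathbb P(\mathcal E)+\mathbb E[e^\ell\mathbf 1_{\mathcal A\cap\mathcal E}]\ge2\,\mathbb P(\mathcal E)-o(1).$$
The infimum over $\mathcal F(\beta,A)$ is at most the prior average, hence at most $\frac12+\eta+o(1)$. Let $\eta\to0$. □

### 4.7. Proof of Theorem 5

To beat $\widehat P_n$, an estimator must move in the right direction at the point of largest error. We show that the data cannot reveal this direction. Fix $\eta>0$ and $D=(-R,R)^d$ as in Lemma 5, and write $\mathbb E_0$ for expectation under $f_0$.

For $k\ge1$ and $u>0$ we have $|\psi_a^{(k)}(u)|\le Cu^{a-k}e^{-u/2}$. If $a>3/2$, it follows that $\psi_a''\in L^2$ and that $\|\psi_a''(\cdot+s)-\psi_a''\|_2\le C|s|^c$. So $t\mapsto\Psi(t-\cdot)$ is twice differentiable in $L^2(f_0)$, with Hölder second derivatives. Hence $B$ has $C^2$ paths on $\mathbb R^d$ (Adler and Taylor, 2007, Section 1.4.2).

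A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have non-zero variance, has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Together with the proof of Lemma 5, this shows that there is almost surely a unique pair $(\tau,\varsigma)\in\mathbb R^d\times\{\pm1\}$ with $\varsigma B(\tau)=\|B\|$.

*Step 1: a basis.* We choose an orthonormal basis $(\chi_i)_{i\ge1}$ of the centred functions in $L^2(f_0)$ with two properties. Each $\chi_i$ is a constant plus a smooth compactly supported function. Moreover, with $c_i(t)=\mathbb E_0[\Psi(t-Y)\chi_i(Y)]$, the matrix
$$Q(t)=(\nabla c_1(t),\dots,\nabla c_d(t))$$
is invertible on $\overline D$.

To construct it, let $\lambda_j=(1,\dots,1)+e_j$ for $j\le d$. Take the function equal to $e^{\lambda_j\cdot y}/f_0(y)$ on $(-\infty,R+1]^d$, and equal elsewhere to the constant that centres it. It is bounded, and the corresponding $c_j(t)$ is a positive multiple of $e^{\lambda_j\cdot t}$ near $\overline D$. These $d$ functions have linearly independent gradients. Since $\nabla\Psi$ is bounded, this persists on $\overline D$ under small $L^2(f_0)$ perturbations. Approximate by centred functions of the required form, extend to a total sequence, and orthonormalize.

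*Step 2: a Rice formula.* Fix $k\ge d$, and let $\varphi_k$ be the standard normal density on $\mathbb R^k$. Let $V$ be a bounded function that is $C^1$ on $D$. Assume that $\nabla V$ is $C^1$ on each relatively open cell, of any dimension, of some finite arrangement of hyperplanes. Put $V_x=V+\sum_{i\le k}x_ic_i$.

Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{k-d}$. For fixed $x''$, the equation $\nabla V_x(t)=0$ has a unique solution $x'=\Gamma(t)$. Differentiating this equation gives $|\det\Gamma'(t)|=|\det\nabla^2V_x(t)|/|\det Q(t)|$. Lower-dimensional cells have null image under $\Gamma$. The area formula therefore gives, for Borel sets $I\subset D$,
$$\int\#\{t\in I:\pm V_x(t)=\|V_x\|\}\,\varphi_k(x)\,dx=\int_I\rho_k^\pm(t;V)\,dt,\tag{15}$$
where, with $x=(\Gamma(t),x'')$,
$$\rho_k^\pm(t;V)=\int\mathbf 1_{\{\pm V_x(t)=\|V_x\|\}}\frac{|\det\nabla^2V_x(t)|}{|\det Q(t)|}\,\varphi_k(x)\,dx''.$$
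The condition in the indicator is closed. By Fatou's lemma, $\rho_k^\pm(t;V)$ is upper semicontinuous in the triple $(V,\nabla V(t),\nabla^2V(t))$, with the supremum norm on $V$. The Hessian is semidefinite at an extremum, so Hadamard's inequality gives
$$\rho_k^\pm(t;V)\le C\prod_j\big(1+|\partial_j^2V(t)|\big).\tag{16}$$

*Step 3: the Gaussian limit.* Let $\xi_i=\mathbb B(\chi_i)$, and let $\mathcal T_k$ be the completed $\sigma$-field generated by $(\xi_i)_{i>k}$. The field $V^{(k)}=B-\sum_{i\le k}\xi_ic_i$ is $\mathcal T_k$-measurable and independent of $\xi_1,\dots,\xi_k$.

By (15), $\rho_k^\pm(\cdot\,;V^{(k)})$ is the conditional density of $(\tau,\varsigma)$ on $D\times\{\pm1\}$ given $\mathcal T_k$. It therefore equals $\mathbb E[\rho_d^\pm(\cdot\,;V^{(d)})\mid\mathcal T_k]$ almost everywhere. By reverse martingale convergence and Kolmogorov's zero–one law, it converges in $L^1(dt\otimes\mathbb P)$ to the unconditional density. That density is the same for both signs, since $B$ and $-B$ have the same law. Hence
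$$J_k:=\int_D\mathbb E\max_\pm\rho_k^\pm(t;V^{(k)})\,dt\ \longrightarrow\ \tfrac12\mathbb P(\tau\in D)\le\tfrac12.\tag{17}$$

*Step 4: finite samples.* Fix $k\ge d$ and $M\ge1$. For $\theta\in[-M,M]^k$, let
$$f_\theta=f_0\Big(1+n^{-1/2}\sum_{i\le k}\theta_i\chi_i\Big).$$
For large $n$, all these densities lie in $\mathcal F(\beta,A)$. Let $P_0$ be the index of $f_0$, and put
$$S_n=\Big(n^{-1/2}\sum_{l\le n}\chi_i(Y_l)\Big)_{i\le k},\qquad V_n=\sqrt n(\widehat P_n-P_0)-\sum_{i\le k}S_{n,i}c_i.$$
Under $f_\theta$ we have $\sqrt nZ_n=(V_n)_x$ with $x=S_n-\theta$. Step 2 applies to $V_n$, with the hyperplanes $t_j=Y_{lj}$.

Suppose that $G_n(T_n)>0$ and that the event of Lemma 5 occurs. Then $|Z_n|$ attains its maximum at some $t\in D$, and $Z_n(t)$ has the same sign as $\widehat P_n(t)-T_n(t)$. The function $\widehat P_n-T_n$ does not depend on $\theta$. For a fixed sample, apply (15) to the two sets where this function is positive and negative. The set of $x$ for which both events occur then has $\varphi_k$-measure at most
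$$\int_D\max_\pm\rho_k^\pm(t;V_n)\,dt.$$

The likelihood ratio of the sample under $f_\theta$ against $f_0$ differs from $\varphi_k(S_n-\theta)/\varphi_k(S_n)$ by $o(1)$ in $L^1$. Indeed, the difference tends to zero in probability by Taylor's formula, and both terms are bounded in $L^2$. By Chebyshev's inequality, $|S_n-\theta|>\sqrt M$ has probability at most $2k/M$ under $f_\theta$. Averaging uniformly over $\theta$, we obtain
$$\inf_f\mathbb P_f(G_n(T_n)>0)\le\eta+\frac{2k}M+o(1)+\int_D\mathbb E_0\Big[\omega(S_n)\max_\pm\rho_k^\pm(t;V_n)\Big]dt,\tag{18}$$
where $\omega(s)=(2M)^{-k}\varphi_k(s)^{-1}\mathbf 1_{\{|s|\le M+\sqrt M\}}$.

*Step 5: passage to the limit.* The variables inside the expectation in (18) are bounded in $L^2$, uniformly in $n$ and $t\in D$. By (16) and the boundedness of $S_n$ on the support of $\omega$, it is enough to bound
$$\mathbb E_0\prod_{j\in I}\Big(n^{-1/2}\sum_l\zeta_{lj}\Big)^2,\qquad I\subset\{1,\dots,d\},$$
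where $\zeta_{lj}$ is the centred version of $\partial_j^2\Psi(t-Y_l)$. Expand the product. A term vanishes unless each sample index in it occurs at least twice, which leaves $O(n^{\#I})$ terms. We have $|\zeta_{lj}|\le C+|\psi_{\alpha_j}''(t_j-Y_{lj})|$, and the coordinates are independent. So each term is at most
$$\prod_{j\in I}\mathbb E_0\big(C+|\psi_{\alpha_j}''(t_j-Y_{1j})|\big)^2\le C,$$
because $\alpha_j>3/2$.

For fixed $t$, Donsker's theorem gives the joint convergence of $(S_n,V_n,\nabla V_n(t),\nabla^2V_n(t))$ to $((\xi_i)_{i\le k},V^{(k)},\nabla V^{(k)}(t),\nabla^2V^{(k)}(t))$. In the limit, the first component is independent of the others, and $\mathbb E\,\omega(\xi_1,\dots,\xi_k)=(1+M^{-1/2})^k$. Upper semicontinuity, uniform integrability and Fatou's lemma in $t$ turn (18) into
$$\limsup_n\inf_f\mathbb P_f(G_n(T_n)>0)\le\eta+\frac{2k}M+(1+M^{-1/2})^kJ_k.$$
Let $M\to\infty$, then $k\to\infty$ using (17), and finally $\eta\to0$. □

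## 5. Appendix: Construction of the estimator

Expanding (2) gives
$$W_j=K_{h_j}+\sum_{l=1}^m(-1)^{l+1}\binom ml\Big(K_{\sqrt l\,g_j}-K_{\sqrt{h_j^2+lg_j^2}}\Big).$$
In the original variables, the estimate at the poverty lines $z$ is
$$\frac1n\sum_{i=1}^n\prod_{j=1}^d(W_j*\psi_{\alpha_j})\big(\log(z_j/X_{ij})\big).$$
The positive kernel $K_{h_j}$ lowers the peaks of the empirical error. The other terms remove its bias at the coarser scale $g_j$. By Lemma 2, the noise they add is smaller than the gain when $\alpha_j<3/2$.

We integrate exactly because Theorem 1 cannot hold for the Riemann sum $P_n$ of Ciss *et al.* (2014) under their bandwidth condition. Take zero aversions, so that the index is the distribution function $F_X$ of $X$, and suppose that $F_X(b_1,b_2)>0$. Their estimator depends on $z_1$ only through the integer part of $z_1/h_1$. On one of the resulting intervals, the continuous function $F_X(\cdot,b_2)$ varies by at least $F_X(b_1,b_2)/(1+b_1/h_1)$. The uniform error on $[0,b_1]\times[0,b_2]$ is thus at least $ch_1$. The condition $nh_1^2h_2^2/\log\log n\to\infty$ makes this of larger order than $(n^{-1}\log\log n)^{1/2}$. Almost surely, $P_n$ is then eventually worse than $\widehat P_n$.

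Finally, for zero aversions, Theorem 3 of that paper gives the limit $P\,(\int K^2)^2-P^2$ for $n\,\mathrm{Var}\,P_n$, where $K$ is the univariate kernel. For the Gaussian kernel used there, this is negative as soon as $P>1/(4\pi)$. The formula therefore cannot hold in general, and we have not used it.

## References

Adler, R.J. and Taylor, J.E., 2007. *Random Fields and Geometry*. Springer.

Asmussen, S., Glynn, P. and Pitman, J., 1995. Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.*, **5**, 875–896.

Baradine, Z., Ciss, Y. and Diakhaby, A., 2018. Adaptive kernel density estimation of income distribution and poverty index. In *A Collection of Papers in Mathematics and Related Sciences*, Chapter 8. SPAS.

Ciss, Y., Deme, E.H. and Dhaker, H., 2019. Some improvement on non-parametric estimation of income distribution and poverty index. arXiv:1909.06476.

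Ciss, Y., Dia, G. and Diakhaby, A., 2014. Bidimensional non-parametric estimation of well-being distribution and poverty index. *Afrika Statistika*, **9**, 695–725.

Ciss, Y. and Diakhaby, A., 2018. Bidimensional asymptotic normality of the moving kernel poverty index estimate. In *A Collection of Papers in Mathematics and Related Sciences*, Chapter 7. SPAS.

Csörgő, M. and Révész, P., 1979. How small are the increments of a Wiener process? *Stochastic Process. Appl.*, **8**, 119–129.

Dia, G., 2008. Estimation nonparamétrique de la distribution des revenus et de l'indice de pauvreté. *C. R. Acad. Sci. Paris, Ser. I*, **346**, 907–912.

Duclos, J.-Y., Sahn, D.E. and Younger, S.D., 2006. Robust multidimensional poverty comparisons. *Economic Journal*, **116**, 943–968.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J., 1956. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, **27**, 642–669.

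Erdős, P., 1945. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, **51**, 898–902.

Falk, M., 1983. Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statist. Neerlandica*, **37**, 73–83.

Foster, J.E., Greer, J. and Thorbecke, E., 1984. A class of decomposable poverty measures. *Econometrica*, **52**, 761–766.

Ghosh, M. and Sen, P.K., 1991. Bayesian Pitman closeness. *Comm. Statist. Theory Methods*, **20**, 3659–3678.

Giné, E. and Guillou, A., 2001. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, **37**, 503–522.

Giné, E. and Nickl, R., 2009. An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probab. Theory Related Fields*, **143**, 569–596.

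Golubev, G.K. and Levit, B.Y., 1996. On the second order minimax estimation of distribution functions. *Math. Methods Statist.*, **5**, 1–31.

Kiefer, J., 1961. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, **11**, 649–660.

Kim, J. and Pollard, D., 1990. Cube root asymptotics. *Ann. Statist.*, **18**, 191–219.

Marshall, A.W., 1970. Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*, 174–176. Cambridge University Press.

Nolan, D. and Pollard, D., 1987. U-processes: rates of convergence. *Ann. Statist.*, **15**, 780–799.

Pitman, E.J.G., 1937. The "closest" estimates of statistical parameters. *Proc. Cambridge Philos. Soc.*, **33**, 212–222.

Reiss, R.-D., 1981. Nonparametric estimation of smooth distribution functions. *Scand. J. Statist.*, **8**, 116–119.

Stuetzle, W. and Mittal, Y., 1979. Some comments on the asymptotic behavior of robust smoothers. *Lecture Notes in Math.*, **757**, 191–195.

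Talagrand, M., 1996. New concentration inequalities in product spaces. *Invent. Math.*, **126**, 505–563.

van der Vaart, A.W. and Wellner, J.A., 1996. *Weak Convergence and Empirical Processes*. Springer.

Winter, B.B., 1979. Convergence rate of perturbed empirical distribution functions. *J. Appl. Probab.*, **16**, 163–173.
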